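# On Static Service Differentiation under Fluctuating Demand: Tight Bounds for Paris Metro Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Paris Metro Pricing (PMP) fixes the price and capacity of each service class and lets congestion absorb changes in demand. We determine how well this works for a monopoly Internet Service Provider (ISP) in the model of Zou, Ma, Wang and Xu, where user values are regular and capacity requirements are convex. The benchmark re-optimizes the whole menu for the realized demand. Suppose first that the technology is smooth and capacity is scarce. Under demand changes of relative size $\varepsilon$, PMP then loses $O(\varepsilon^2)$, while every reservation scheme with guaranteed qualities loses $\Omega(\varepsilon)$. When the market size can vary by a large factor $K$, the worst-case ranking is reversed. Over all technologies, the worst-case loss factor is $\Theta(K^{1/3})$ for the best PMP scheme and $\Theta(\log K/\log\log K)$ for the best reservation scheme. Speed caps close this gap. For every reservation scheme, one static PMP scheme with caps earns at least a third as much, at every market size and in every equilibrium.

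## I. Introduction

Demand on a network varies over the day, but retail prices rarely do. An ISP can respond in three ways. It can re-price as demand moves, in the spirit of the smart market [3]. It can sell reservations with guaranteed qualities until capacity runs out. Or it can use Odlyzko's *Paris Metro Pricing* [2], which splits the network into channels with fixed prices, promises nothing, and relies on users to re-sort themselves.

Zou et al. [1] derived the optimal service differentiation of a capacity-constrained ISP whose demand is known. In that setting the three responses are equivalent, because each can reproduce the optimal menu. The case for PMP, however, rests on its ability to regulate itself when demand changes. This leads to our question: how much of the optimal profit can a scheme keep if it is designed once and then left alone?

The main difficulty is that qualities under PMP are endogenous. A cheap class built for the peak becomes an excellent service off-peak and draws users away from the expensive classes. Extra capacity can thus destroy revenue, and the optimal designs for different market sizes cannot simply be run side by side.

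We let the market size range over $[1,K]$ and measure a scheme by its *loss factor*, the largest ratio of the re-optimized profit to the scheme's profit. The table gives the best achievable loss factors under the regularity and convexity assumptions of [1].

| Architecture | $K=1+\varepsilon$ (smooth technology, scarce capacity) | $K\to\infty$ (worst technology) |
|---|---|---|
| PMP | $1+O(\varepsilon^2)$ | $\Theta(K^{1/3})$ |
| Reservations | $1+\Theta(\varepsilon)$ | $\Theta(\log K/\log\log K)$ |
| PMP with speed caps | $1+O(\varepsilon^2)$ | $\Theta(\log K/\log\log K)$ |

In more detail:

- We show that best-effort classes with speed caps can imitate any reservation scheme within a factor of 3, simultaneously at all market sizes (Theorem 1).
- We prove that, with a smooth technology and scarce capacity, PMP has no first-order loss. This holds even if the shape of the value distribution also changes. Reservations always have a first-order loss in this case (Theorem 2).
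- We find the limit of self-regulation. A loss factor of $45K^{1/3}$ is always achievable. For every regular value distribution, some technology forces a loss factor of order $K^{1/3}$ on all PMP schemes (Theorem 3).
- We show that speed caps achieve the best worst-case order possible with fixed prices and a fixed partition (Theorem 4). They can also raise average profit by an unbounded factor (Theorem 5).

Section II reviews earlier work and Section III sets up the model. Section IV develops our main tool, Section V applies it, and Section VI concludes. Proofs are in the Appendix.

## II. Related Work

Gibbens et al. [6] and Chau et al. [5] studied the viability of PMP for a given population. Zou et al. [1] optimized over all menus by extending the screening theory of Mussa and Rosen [7] and Myerson [8] to a capacity constraint. Their solution is our benchmark. Breslau and Shenker [4] compared best-effort service with reservations under variable load, in a model without priced classes or self-selection.

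Static prices are known to be nearly optimal in large loss networks [9]. They achieve constant factors for reusable resources [10], queues [11] and road bottlenecks [12]. In these papers the seller knows the demand process and does not partition capacity into self-adjusting classes. Bergemann et al. [13] designed quality menus that are robust to the value distribution, with a production cost in place of a hard capacity limit.

Reservations under unknown demand are better understood. Selling successive tranches at rising prices is the approach of Dana [14] and of Ball and Queyranne [15]. Balseiro et al. [16] proved nearly matching logarithmic bounds for online allocation with an uncertain horizon. The reservation part of our Theorem 4 is close to their result, and we include it mainly for comparison. We know of no earlier guarantees of this kind for PMP, with or without caps.

Our main lemma adapts two ideas from auction theory to congestion equilibria. One is pricing at half of a target value, as in Feldman et al. [18]. The other is charging lost virtual surplus to revenue in the presence of a reserve price, as in Hartline et al. [17].

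## III. Model

### A. ISP and User Model

The market contains a mass $N$ of infinitesimal users. Their values $\theta\in[0,1]$ have distribution $F$, whose density $f$ is positive and continuously differentiable. A user who pays $p\ge0$ for quality $z\in[0,1]$ has utility $\theta z-p$. She can always opt out, which corresponds to $p=z=0$.

**Assumption 1 (regular values).** The virtual valuation $G(\theta)=\theta-\frac{1-F(\theta)}{f(\theta)}$ has a unique zero $\theta_0\in(0,1)$ and is strictly increasing on $(\theta_0,1)$.

Thus $G<0$ below $\theta_0$ and $G>0$ above it. We write $s_0=1-F(\theta_0)$ and $\rho=\theta_0s_0$.

**Assumption 2 (convex technology).** Serving a mass $d$ of users at quality $z$ takes capacity $d\,X(z)$. The function $X:[0,1]\to\mathbb R_+$ is continuously differentiable, increasing and strictly convex, with $X(0)=0$.

Both assumptions hold throughout. In the notation of [1], $z=v(q)$, $X=w\circ v^{-1}$, and $X'$ is the virtual capacity. Let $u=X^{-1}$, extended by $u(x)=1$ for $X(1)\le x\le\infty$. The concave function $u(x)$ is the quality obtained from per-user bandwidth $x$.

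Given the available price–quality pairs, let $V(\theta)$ be the utility of type $\theta$ and $z(\theta)$ her chosen quality. Then $V$ is convex, $V(0)=0$, and $z(\theta)$ is a subgradient of $V$ at $\theta$. In particular, $z$ is nondecreasing. Her payment is $\theta z(\theta)-V(\theta)$, and integration by parts gives, for any $a\in[0,1]$,

$$\int_a^1\big[\theta z(\theta)-V(\theta)\big]\,dF=\int_a^1 Gz\,dF-\big(1-F(a)\big)V(a).\tag{1}$$

### B. The Re-optimized Benchmark

Capacity is sunk, so profit equals revenue. We choose units so that the capacity is $1$ and $N\in[1,K]$. By (1), the optimal revenue per user, given capacity $b$ per user, is

$$j(b)=\max\Big\{\int Gz\,dF:\ z\text{ nondecreasing},\ \int X(z)\,dF\le b\Big\}.$$

An ISP that knows $N$ earns $J^*(N)=N\,j(1/N)$.

The function $j$ is concave and nondecreasing, with $j(0)=0$. Hence $J^*(N)$ is nondecreasing and $J^*(N)/N$ is nonincreasing. Serving all types above $\theta_0$ in one class shows that

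$$j(b)\ \ge\ \rho\,u(b/s_0)\ \ge\ \rho\,u(b).\tag{2}$$

We use the following solution from [1, Theorem 1 and Corollary 2]. For $0<b<s_0X(1)$, the optimal quality $z_b^*(\theta)$ maximizes $G(\theta)z-\mu(b)X(z)$ over $z\in[0,1]$. The shadow price $\mu(b)>0$ is determined by $\int X(z_b^*)\,dF=b$. It is continuous and strictly decreasing in $b$, and it equals $j'(b)$. For larger $b$, $z_b^*$ is the indicator of $\theta\ge\theta_0$. In particular, $z_b^*(\theta)$ is nondecreasing in $b$.

### C. Static Architectures

A scheme may depend on $F$, $X$ and $K$, but not on $N$.

- A **PMP scheme** is a finite list of classes with prices $p_l$ and capacities $c_l>0$, where $\sum_lc_l\le1$. A class with load $d_l$ has quality $u(c_l/d_l)$. In an *equilibrium*, users choose optimally given the qualities that their choices produce.
- A **capped PMP scheme** also fixes a cap $\bar z_l$ for each class. The quality is $\min\{\bar z_l,u(c_l/d_l)\}$, so the class offers speeds "up to $X(\bar z_l)$". Nobody is refused and nothing is guaranteed.
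- A **reservation scheme** serves users in an order independent of their values, in finitely many phases. Phase $i$ offers a finite menu of guaranteed price–quality pairs to the next $m_i$ users. Completing all phases must take capacity at most $1$, and later users are refused.

A static menu with booking limits is a reservation scheme in which a new phase starts whenever a class sells out. The definition also allows prices that respond to sales so far.

Equilibria of the first two architectures exist because payoffs are continuous in the loads [19]. Let $R(N)$ be the revenue of a scheme, in its worst equilibrium if there are several. The *loss factor* of an architecture is

$$\Gamma(K)=\inf_{\text{schemes}}\ \sup_{N\in[1,K]}\frac{J^*(N)}{R(N)}.$$

We denote the three loss factors by $\Gamma_{\rm pmp}$, $\Gamma_{\rm cap}$ and $\Gamma_{\rm res}$. Clearly $\Gamma_{\rm cap}\le\Gamma_{\rm pmp}$. Our lower bounds remain valid if the ISP selects the equilibrium.

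## IV. Revenue Covering Framework

### A. Plans and Blocks

A *plan* is a nondecreasing step function from values to qualities that vanishes below $\theta_0$. Its $l$-th step has left endpoint $\theta_l\ge\theta_0$, quality $z_l>0$ and probability $\varphi_l$. Put $g_l=\int_{\text{step }l}G\,dF$. Since $Gf$ is the derivative of $-\theta(1-F(\theta))$,

$$0\le g_l\le\theta_l\varphi_l.\tag{3}$$

The plan has *value* $\sum_lg_lz_l$ and *capacity* $\sum_l\varphi_lX(z_l)$. Rounding $z_b^*$ down on a fine grid of types gives plans with capacity at most $b$ and value arbitrarily close to $j(b)$. Scaling the qualities down then gives any smaller positive value.

**Definition 1.** Given a plan, a mass $m$ and a parameter $a\in\{0,\theta_0\}$, the corresponding *block* has one class for each step, with

$$p_l=\frac{\theta_l+a}{2}\,z_l,\qquad c_l=m\,\varphi_lX(z_l).$$

The class is uncapped if $a=0$ and has cap $z_l$ if $a=\theta_0$.

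These prices are not meant to make users follow the plan. Their purpose is that a crowded class earns enough by itself, while an uncrowded class ensures that its target users obtain a good quality somewhere.

### B. The Covering Inequality

**Lemma 1.** Suppose a scheme contains blocks with a common parameter $a$, together with arbitrary other classes. Let block $i$ have plan value $J_i$ and mass at least $m_i\ge0$, where $m=\sum_im_i\le N$. In every equilibrium with $V(a)=0$, the revenue $R$ satisfies

$$3R+2m\,s_0V(\theta_0)\ \ge\ \sum_im_iJ_i.$$

Up to a constant factor, all the harm that classes do to one another is therefore measured by one number, the surplus of the user with zero virtual valuation.

### C. Price Floors and Speed Caps

There are two ways to control this surplus. The first is a price floor. Take a block with $a=0$ whose plan has value $J$, and delete the classes priced below $J/(5s_0)$. We call the result a *trimmed block*.

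**Lemma 2.** The remaining steps form a plan of value at least $3J/5$. If a PMP scheme contains a trimmed block of mass $m$ and has no price below $J/(5s_0)$, then $R(N)\ge\min\{N,m\}\,J/5$ for all $N$.

A scheme has only one lowest price, so a floor can be matched to only one market size. Caps have no such restriction.

**Theorem 1.** For every reservation scheme there is a capped PMP scheme that earns at least one third of its revenue, for every $N>0$ and in every equilibrium.

## V. Performance under Fluctuating Demand

### A. Impacts of Small Fluctuations

**Assumption 3 (smooth technology, scarce capacity).** $X$ is twice continuously differentiable, $X''>0$ on $[0,1)$, and $z_1^*(1)<1$.

The last condition says that at $N=1$ even the highest type receives less than perfect quality, so there is no bunching at the top. Only Theorem 2 uses this assumption.

**Theorem 2.** Under Assumption 3, the following hold as $\varepsilon\to0$, with constants depending on $F$ and $X$.

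*a)* There is a PMP scheme with $O(1/\varepsilon)$ classes that has the following property. For every population density $\tilde f$ with $f\le\tilde f\le(1+\varepsilon)f$, every equilibrium earns within $O(\varepsilon^2)$ of the optimal menu for $\tilde f$. In particular, $\Gamma_{\rm pmp}(1+\varepsilon)=1+O(\varepsilon^2)$.

*b)* $\Gamma_{\rm res}(1+\varepsilon)=1+\Theta(\varepsilon)$.

The density $\tilde f$ need not be smooth or regular.

**Summary of implications:** A reservation scheme must either hold capacity for users who may not come or underserve those who do. The PMP scheme uses all its capacity and spreads the adjustment thinly over everyone. Under Assumption 3, guarantees are thus strictly worse when the forecast is sufficiently accurate.

### B. Impacts of Large Fluctuations

**Theorem 3.** *a)* For all $F$, $X$ and $K\ge1$, we have $\Gamma_{\rm pmp}(K)\le45K^{1/3}$.

*b)* For all $F$ and $K\ge1$, there is a technology $X$ with $\Gamma_{\rm pmp}(K)\ge\frac{\rho}{8}K^{1/3}$.

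The lower bound comes from a dilemma. Peak revenue requires substantial capacity at low prices. Off-peak, the same capacity delivers perfect quality at those prices, so nobody pays more.

The technology in part *b)* depends on $K$. A polynomial loss also occurs for the fixed technology used in the numerical study of [1].

**Corollary 1.** Let $F$ be uniform, $v(q)=\frac{e^{-q}-e^{-1}}{1-e^{-1}}$ and $w(q)=(1-q)^2$, with capacity $1$. For every $K\ge1$, every PMP scheme has $J^*(N)/R(N)\ge K^{1/6}/14$ for some $N\in[K^{-1/3},K^{2/3}]$.

### C. Comparison with Speed Caps

**Theorem 4.** Let $L\ge2$ be an integer.

*a)* If $L^L\ge K$, then $\Gamma_{\rm res}(K)\le L$ and $\Gamma_{\rm cap}(K)\le3L$ for all $F$ and $X$.

*b)* If $L^{4L}\le K$, then for every $F$ there is a technology $X$ for which both loss factors are at least $\rho L/8$.

Both bounds have order $\log K/\log\log K$. The proof of part *b)* uses only that prices and class capacities are fixed and that nobody pays more than her quality is worth. No other way of managing traffic within the classes can improve this order.

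The need for caps remains when the ISP maximizes average revenue.

**Theorem 5.** Let $N$ be random, with a known distribution on $[1,K]$.

*a)* Some PMP scheme has $\mathbb E R(N)\ge\mathbb EJ^*(N)/\big(12(1+\log_2K)\big)$.

*b)* Let $L\ge2$ be an integer with $L^{4L}\le K$. For every $F$, there are a technology and a distribution of $N$ under which some capped PMP scheme has at least $\rho L/60$ times the expected revenue of every PMP scheme.

**Summary of implications:** Under large swings, the weakness of PMP is that cheap classes become too good when the network is quiet. A ceiling on quality repairs this, and adding guarantees in the form of a reservation scheme gains at most a further factor of 3. This gives a profit-based rationale for best-effort plans sold with "up to" speeds.

## VI. Conclusion

We compared static service differentiation with the re-optimized solution of [1]. With a smooth technology and scarce capacity, PMP handles small fluctuations better than any reservation scheme. Under large fluctuations its worst-case loss follows a cube-root law, and speed caps reduce this to the best order available to a fixed partition.

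The results concern a monopolist with regular values. Except in Theorem 2*a)*, only the market size fluctuates. The large-$K$ bounds in Theorems 3 and 4 are tight in order, but we have not optimized the constants, and we do not claim that the factor 3 or the rate $\varepsilon^2$ is best possible.

## Appendix: Technical Proofs

### Proof of Lemma 1

Fix a block $i$ with $m_i>0$ and a step $l$ of its plan. Write the equilibrium load of the corresponding class as $d_l=y\,m_i\varphi_l$. Its capacity per user is at least $X(z_l)/y$. By concavity of $u$, its quality is at least $z_l/\max\{1,y\}$, with or without the cap.

Put $r=p_l/(\theta_lz_l)\in[\frac12,1]$. We claim that the equilibrium choice of every type $\theta>\theta_l$ satisfies

$$2z(\theta)\ \ge\ (1-yr)\,z_l.\tag{4}$$

Since $V$ is convex and $V(a)=0$, we have $V(\theta)\le(\theta-a)z(\theta)$. There are three cases.

- If $yr\ge1$, then (4) is trivial.
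- If $y\le1$, then $V(\theta)\ge\theta z_l-p_l\ge(\theta-a)z_l/2$. Hence $2z(\theta)\ge z_l$.
- If $1<y<1/r$, then $\theta_l-a=2\theta_l(1-r)>0$ and $V(\theta_l)\ge\theta_lz_l(1/y-r)$. Hence
$$2z(\theta)\ge\frac{2V(\theta_l)}{\theta_l-a}\ge\frac{1-yr}{y(1-r)}\,z_l.$$
This gives (4), because $y(1-r)\le yr<1$.

Rewrite (4) as $z_l\le2z(\theta)+yp_l/\theta_l$. Multiply by $m_iG(\theta)\ge0$, integrate over the step and use (3):

$$m_ig_lz_l\ \le\ 2m_i\int_{\text{step }l}Gz\,dF+p_ld_l.$$

Distinct pairs $(i,l)$ correspond to distinct classes. Summing over them gives

$$\sum_im_iJ_i\ \le\ 2m\int_{\theta_0}^1Gz\,dF+R.$$

Payments are nonnegative, so (1) bounds the last integral by $R/N+s_0V(\theta_0)$. The lemma follows from $m\le N$. ∎

### Proof of Lemma 2

Prices increase with $l$, so the deleted steps are the lowest ones and the rest form a plan. Each deleted step has $\theta_lz_l<2J/(5s_0)$, and their total probability is at most $s_0$. By (3), their total value is at most $2J/5$.

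If $V(\theta_0)>0$, all $Ns_0$ users above $\theta_0$ subscribe, so $R\ge NJ/5$. If $V(\theta_0)=0$, Lemma 1 with $a=0$ gives $3R\ge\min\{N,m\}\cdot3J/5$. ∎

### Proof of Theorem 1

For each phase $i$, take the qualities that users choose from its menu and set them to zero below $\theta_0$. This is a plan, and it needs no more capacity per user than the menu. By (1) and the sign of $G$, its value $J_i$ is at least the menu's revenue per user.

Let the capped scheme consist of the blocks of these plans, with masses $m_i$ and $a=\theta_0$. Its total capacity is at most $1$. Every class has $p_l\ge\theta_0z_l$ and quality at most $z_l$, so $V(\theta_0)=0$ in every equilibrium.

At market size $N$, let $m_i'\le m_i$ be the mass of users who arrive during phase $i$. Then $\sum_im_i'\le N$, and the reservation scheme earns at most $\sum_im_i'J_i$. By Lemma 1, this is at most $3R$. ∎

### Proof of Theorem 2

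*a)* Write $\mu=\mu(1)$ and $z^*=z_1^*$. Let $\xi(g)$ maximize $gz-\mu X(z)$ over $[0,1]$, so that $z^*=\xi\circ G$. Since $G(1)=1$, Assumption 3 gives $\xi(1)<1$ and makes $\xi$ Lipschitz on $(-\infty,1]$. Hence $z^*$ is Lipschitz. It vanishes up to some $\hat\theta\in[\theta_0,1)$. On $[\hat\theta,1]$ it is strictly increasing and satisfies $G=\mu X'(z^*)$.

Choose $\hat\theta=\theta_1<\dots<\theta_{k+1}=1$ with gaps at most $\varepsilon$ and $k=O(1/\varepsilon)$. With $p_0=z_0=0$, define

$$d_l=\int_{\theta_l}^{\theta_{l+1}}dF,\quad c_l=\int_{\theta_l}^{\theta_{l+1}}X(z^*)\,dF,\quad z_l=u(c_l/d_l),\quad p_l=p_{l-1}+\theta_l(z_l-z_{l-1}).$$

Then $\sum_lc_l=1$ and $z^*(\theta_l)<z_l<z^*(\theta_{l+1})$. At the qualities $z_l$, types in $(\theta_l,\theta_{l+1})$ strictly prefer class $l$, and types below $\theta_1$ opt out.

Consider any equilibrium of the scheme $(p_l,c_l)$ under $\tilde f$. Denote its loads by $\tilde d_l$, its qualities by $\tilde z_l$ and its choices by $\tilde z(\theta)$.

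*Step 1: no class improves.* Suppose $A=\{l:\tilde z_l>z_l\}$ is nonempty. Each $l\in A$ has $\tilde d_l<d_l$. But a type in $(\theta_l,\theta_{l+1})$ with $l\in A$ strictly prefers class $l$ to every option outside $A$. Since $\tilde f\ge f$, it follows that $\sum_A\tilde d_l\ge\sum_Ad_l$, a contradiction. Thus $\tilde z_l\le z_l<1$ and $\tilde d_l\ge d_l>0$ for all $l$. In particular, $c_l=\tilde d_lX(\tilde z_l)$.

*Step 2: choices move by $O(\varepsilon)$.* Types below $\theta_1$ still opt out, so the total load rises by at most $\varepsilon$. With Step 1, this gives

$$0\le\sum_{i\ge l}(\tilde d_i-d_i)\le\varepsilon\quad\text{for every }l.$$

All classes are used and their prices are strictly increasing. So the classes $i\ge l$ serve exactly the types above a threshold $\tilde\theta_l\ge\theta_1$, where

$$p_l-p_{l-1}=\tilde\theta_l(\tilde z_l-\tilde z_{l-1}).$$

The bound on the loads and the bounds on $\tilde f$ imply $|F(\tilde\theta_l)-F(\theta_l)|\le\varepsilon$. Therefore $\tilde\theta_l-\theta_l=O(\varepsilon)$ uniformly in $l$, and

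$$\tilde z_l-z_l=\sum_{i\le l}(z_i-z_{i-1})\big(\theta_i/\tilde\theta_i-1\big)=O(\varepsilon).$$

Since $z^*$ is Lipschitz, $\tilde z(\theta)-z^*(\theta)=O(\varepsilon)$ uniformly in $\theta$.

*Step 3: the loss is quadratic.* The virtual valuation $\tilde G(\theta)=\theta-\big(\int_\theta^1\tilde f\big)/\tilde f(\theta)$ satisfies $\tilde G\le1$ and $\tilde G-G=O(\varepsilon)$ uniformly. Put $\psi_\theta(z)=\tilde G(\theta)z-\mu X(z)$.

Apply (1) to $\tilde f$. The scheme uses all its capacity, so it earns $\mu+\int\psi_\theta(\tilde z(\theta))\tilde f\,d\theta$. Any feasible menu earns at most $\mu+\int(\max\psi_\theta)\tilde f\,d\theta$. By concavity,

$$\max\psi_\theta-\psi_\theta(\tilde z)\ \le\ \big(\tilde G-\mu X'(\tilde z)\big)\big(\xi(\tilde G)-\tilde z\big).$$

For $\theta\ge\hat\theta$, both factors are $O(\varepsilon)$. For $\theta<\hat\theta$, we have $\tilde z=0$ and $G\le\mu X'(0)$. Then either $\xi(\tilde G)=0$ or both factors are $O(\varepsilon)$. Integrating proves the claim. Taking $\tilde f=Nf$ gives the bound on $\Gamma_{\rm pmp}$.

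*b)* Offering a nearly optimal menu for $N=1$ to the first unit of users shows that $\Gamma_{\rm res}\le1+\varepsilon$.

Conversely, let $\delta$ be the capacity that a reservation scheme has left after one unit of users. Concavity of $j$, applied across the phases, gives

$$R(1)\le j(1-\delta)\le j(1)-\mu\delta,\qquad R(1+\varepsilon)\le j(1)-\mu\delta+\varepsilon j(\delta/\varepsilon).$$

If $\delta\ge\varepsilon/2$, the loss at $N=1$ is at least $\mu\varepsilon/2$.

Otherwise, note that $j(b)-\mu b$ is strictly increasing on $[0,1]$. So there is a constant $\eta>0$ with

$$R(1+\varepsilon)\le j(1)+\varepsilon\big(j(1)-\mu-\eta\big).$$

Since $J^*(1+\varepsilon)=j(1)+\varepsilon(j(1)-\mu)+o(\varepsilon)$, the loss at $N=1+\varepsilon$ is at least $\eta\varepsilon-o(\varepsilon)$. ∎

### Proof of Theorem 3a)

Put $\kappa=K^{1/3}$. Let $B(m,b)$ be a trimmed block of mass $m$, obtained from a plan with capacity at most $b$ and value $\frac89j(b)$. It needs capacity at most $mb$.

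*Case 1: $j(\kappa^{-2})\ge j(1)/(8\kappa)$.* Use $B(\kappa^2,\kappa^{-2})$ alone and apply Lemma 2. For $1\le N\le\kappa^2$,

$$R(N)\ge\tfrac8{45}N j(\kappa^{-2})\ge\frac{Nj(1)}{45\kappa}\ge\frac{J^*(N)}{45\kappa}.$$

For $\kappa^2\le N\le K$, we get $R(N)\ge\frac8{45}J^*(\kappa^2)\ge\frac{8}{45\kappa}J^*(N)$.

*Case 2: $j(\kappa^{-2})<j(1)/(8\kappa)$.* Concavity of $j$ forces $\kappa>8$ and gives

$$j(1/\kappa)\le\kappa\,j(\kappa^{-2})\le\tfrac14\,j(\tfrac12).\tag{5}$$

Use the two blocks $B_1=B(1,\frac12)$ and $B_2=B(\kappa^2/2,1/K)$. Their capacities are at most $\frac12$ and $\frac1{2\kappa}$.

The price floor of $B_1$ is at least that of $B_2$, so Lemma 2 applies to $B_2$. For $\kappa^2\le N\le K$ it gives

$$R(N)\ge\tfrac4{45}\kappa^2j(1/K)=\frac{4J^*(K)}{45\kappa}\ge\frac{4J^*(N)}{45\kappa}.$$

For $1\le N\le\kappa^2$, (5) gives $J^*(N)\le J^*(\kappa^2)\le\frac\kappa4j(\frac12)$. It therefore suffices to show that $R(N)\ge j(\frac12)/90$.

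If the classes of $B_1$ carry load at least $s_0/2$, their price floor gives $R(N)\ge\frac8{90}j(\frac12)$. Suppose they carry less. We claim that

$$s_0V(\theta_0)\le j(1/\kappa).\tag{6}$$

This is trivial if $V(\theta_0)=0$. Otherwise all types above $\theta_0$ subscribe, and more than $s_0/2$ of these users are in $B_2$. Some class of $B_2$ that serves such users therefore has bandwidth at most $1/(\kappa s_0)$. Choices are monotone, so

$$V(\theta_0)\le\theta_0z(\theta_0)\le\theta_0\,u\big(1/(\kappa s_0)\big).$$

Now (2) gives (6).

Finally, apply Lemma 1 to $B_1$, treating the classes of $B_2$ as the other classes. By Lemma 2, (5) and (6),

$$3R(N)\ \ge\ \tfrac35\cdot\tfrac89\,j(\tfrac12)-\tfrac12\,j(\tfrac12)=\tfrac1{30}\,j(\tfrac12).\qquad∎$$

### Two Facts Used in the Lower Bounds

First, values are at most $1$, so a user who pays $p>0$ receives quality at least $p$. Classes priced above $1$ are thus empty. A class with price $p\in(0,1]$ and capacity $c$ satisfies

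$$\text{revenue of the class}\ \le\ c\,p/X(p).\tag{7}$$

This holds in all three architectures. In a reservation scheme, each offer of each phase counts as a class, with the capacity it uses when the phase is completed.

Second, let $\bar u$ be concave and piecewise linear, rising strictly from $\bar u(0)=0$ until it reaches $1$, and constant afterwards. Let $\bar X$ be its inverse on $[0,1]$. Rounding the corners of $\bar X$ and adding a small multiple of $z^2$ gives a technology that satisfies Assumption 2 and $\bar X\le X\le2\bar X$. We call it a *smoothing* of $\bar u$. It satisfies

$$\tfrac12\bar u(x)\le\bar u(x/2)\le u(x)\le\bar u(x).$$

### Proof of Theorem 3b)

With $\kappa=K^{1/3}$, take a smoothing of

$$\bar u(x)=\min\{\kappa^2x,\ \kappa^{-1}+\kappa x,\ 1\}.$$

Then $u(2/\kappa)=1$, $u(1)\ge\frac12$ and $u(1/K)\ge\frac1{2\kappa}$. By (2), $J^*(1)\ge\rho/2$ and $J^*(K)\ge\rho\kappa^2/2$.

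Consider any PMP scheme, and call a class *cheap* if its price is at most $2/\kappa$.

Suppose the cheap classes have total capacity at least $2/\kappa$. At $N=1$, one of them has bandwidth at least $2/\kappa$ and hence quality $1$. Nobody then pays more than $2/\kappa$, so $J^*(1)/R(1)\ge\rho\kappa/4$.

Suppose they have less. Every $p\in(0,1]$ satisfies $p\le\bar u(X(p))\le\kappa^2X(p)$, so by (7) the cheap classes earn at most $2\kappa$. A price $p>2/\kappa$ satisfies $p\le\kappa^{-1}+\kappa X(p)$, and hence $p/X(p)\le2\kappa$. So the other classes also earn at most $2\kappa$. Thus $J^*(K)/R(K)\ge\rho\kappa/8$. ∎

### Proof of Corollary 1

Here $\rho=\frac14$ and $u(x)=(e^{\sqrt x}-1)/(e-1)$ on $[0,1]$. Thus $u(x)\le\sqrt x$ for all $x$, and $u(x)\ge\sqrt x/(e-1)$ on $[0,1]$. Put $t=K^{1/6}$, and call a class cheap if its price is at most $1/t$.

If the cheap capacity is at least $t^{-2}$, then at $N=t^{-2}$ some cheap class has quality $1$. Hence $R(N)\le N/t$, while $J^*(N)=N/4$.

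Otherwise take $N=t^4$. By the Cauchy–Schwarz inequality, the cheap classes earn at most $\sum\sqrt{c_ld_l}\le t$. Since $X(p)\ge p^2$, (7) shows that the other classes earn at most $t$. By (2), $J^*(N)\ge t^2/(4(e-1))$. The claim follows from $8(e-1)<14$. ∎

### Proof of Theorem 4

*a)* Fix $\eta>0$. For $i=1,\dots,L$, take a plan with capacity at most $L^{-i}$ and value at least $(1-\eta)j(L^{-i})$. The menu with prices $p_l=p_{l-1}+\theta_l(z_l-z_{l-1})$ makes users follow this plan, and by (1) it earns the plan's value per user.

Let phase $i$ offer this menu until $L^{i-1}$ users have arrived in total. Each phase needs capacity at most $1/L$. For $L^{i-1}\le N\le L^i$,

$$R(N)\ge(1-\eta)L^{i-1}j(L^{-i})=(1-\eta)\frac{J^*(L^i)}{L}\ge(1-\eta)\frac{J^*(N)}{L}.$$

Hence $\Gamma_{\rm res}\le L$, and Theorem 1 gives $\Gamma_{\rm cap}\le3L$.

*b)* Put $\lambda=L^2$ and take a smoothing of

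$$\bar u(x)=\min\Big\{1,\ \lambda^{L+1}x,\ \min_{0\le k\le L}\big(\lambda^{-k-1}+\lambda^kx\big)\Big\}.$$

For $1\le i\le L$, each term is at least $\lambda^{-i}$ at $x=\lambda^{-2i}$. Therefore

$$u(\lambda^{-2i})\ge\lambda^{-i}/2,\qquad u(2\lambda^{-2i})\ge\lambda^{-i}.\tag{8}$$

Also, $p\le\lambda^{-k-1}+\lambda^kX(p)$ shows that $p/X(p)\le2\lambda^k$ whenever $p>2\lambda^{-k-1}$.

Given a scheme, let $\gamma_i$ be the capacity priced in the band $(2\lambda^{-i-1},2\lambda^{-i}]$. Suppose $N\le\lambda^{2i}$. Classes below this band earn at most $2N\lambda^{-i-1}\le2\lambda^{i-1}$. By (7), classes above it earn at most $2\lambda^{i-1}$. Bounding the band itself in both ways gives

$$R(N)\le4\lambda^{i-1}+2\min\{\lambda^i\gamma_i,\ N\lambda^{-i}\}.\tag{9}$$

Some $i\in\{1,\dots,L\}$ has $\gamma_i\le1/L$. At $N=\lambda^{2i}\le K$, (9) gives $R(N)\le4\lambda^i/L$. By (2) and (8), $J^*(N)\ge\rho\lambda^i/2$. ∎

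### Proof of Theorem 5

*a)* At most $1+\log_2K$ ranges of the form $[m,2m)$ cover $[1,K]$. Choose the range that contributes most to $\mathbb EJ^*(N)$, and use the block $B(m,1/m)$ from the proof of Theorem 3*a)*. On this range, Lemma 2 gives $R(N)\ge\frac8{45}J^*(m)\ge J^*(N)/12$.

*b)* Use the technology and notation from the proof of Theorem 4*b)*. For $i=1,\dots,L$, let $N$ equal $N_i=\lambda^{2i}/L$ with probability proportional to $\lambda^{-i}$. Expected revenue is then proportional to

$$S=\sum_i\lambda^{-i}R(N_i).$$

Consider the reservation scheme whose $i$-th phase sells quality $u(\lambda^{-2i})$ at price $\theta_0u(\lambda^{-2i})$ until $N_i$ users have arrived in total. Each phase needs capacity at most $1/L$. By (8), $R(N_i)\ge\rho\lambda^i/(2L)$, so $S\ge\rho/2$. By Theorem 1, some capped PMP scheme has $S\ge\rho/6$.

Now take any PMP scheme, and let $\beta_i$ be its capacity at prices up to $2\lambda^{-i-1}$. Suppose $\beta_i\ge2/L$. At $N_i$, one of these classes has bandwidth at least $2\lambda^{-2i}$, and by (8) quality at least $\lambda^{-i}$. Every user could join that class. Since $u(x)\le\lambda^{-i}+\lambda^{i-1}x$, a user with bandwidth $x$ pays at most $2\lambda^{-i-1}+\lambda^{i-1}x$. Summing over users gives $R(N_i)\le3\lambda^{i-1}$.

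The sequence $\beta_i$ is nonincreasing. So the indices with $\beta_i<2/L$, if there are any, are those from some $i_0$ onward, and $\sum_{i>i_0}\gamma_i\le\beta_{i_0}<2/L$. For these indices, (9) gives

$$\lambda^{-i}R(N_i)\le\frac4\lambda+2\min\{\gamma_i,1/L\}.$$

Altogether $S\le4L/\lambda+6/L=10/L$. The ratio of the two expected revenues is at least $\rho L/60$. ∎

## References

[1] M. Zou, R. T. B. Ma, X. Wang and Y. Xu. On optimal service differentiation in congested network markets. arXiv:1701.04076, 2017.

[2] A. Odlyzko. Paris Metro Pricing for the Internet. *ACM EC*, 1999.

[3] J. K. MacKie-Mason and H. R. Varian. Pricing the Internet. In *Public Access to the Internet*, MIT Press, 1995.

[4] L. Breslau and S. Shenker. Best-effort versus reservations: a simple comparative analysis. *ACM SIGCOMM*, 1998.

[5] C.-K. Chau, Q. Wang and D.-M. Chiu. Economic viability of Paris Metro Pricing for digital services. arXiv:1507.02132.

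[6] R. Gibbens, R. Mason and R. Steinberg. Internet service classes under competition. *IEEE JSAC*, 18(12), 2000.

[7] M. Mussa and S. Rosen. Monopoly and product quality. *Journal of Economic Theory*, 18, 1978.

[8] R. B. Myerson. Optimal auction design. *Mathematics of Operations Research*, 6(1), 1981.

[9] I. C. Paschalidis and J. N. Tsitsiklis. Congestion-dependent pricing of network services. *IEEE/ACM Transactions on Networking*, 8(2), 2000.

[10] O. Besbes, A. N. Elmachtoub and Y. Sun. Static pricing: universal guarantees for reusable resources. arXiv:1905.00731.

[11] J. Bergquist and A. N. Elmachtoub. Static pricing guarantees for queueing systems. arXiv:2305.09168.

[12] D. Jalota, X. Di and A. N. Elmachtoub. Simple vs. optimal congestion pricing. arXiv:2602.21495.

[13] D. Bergemann, T. Heumann and S. Morris. The optimality of constant mark-up pricing. arXiv:2301.13827.

[14] J. D. Dana. Equilibrium price dispersion under demand uncertainty: the roles of costly capacity and market structure. *RAND Journal of Economics*, 30(4), 1999.

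[15] M. O. Ball and M. Queyranne. Toward robust revenue management: competitive analysis of online booking. *Operations Research*, 57(4), 2009.

[16] S. Balseiro, C. Kroer and R. Kumar. Online resource allocation under horizon uncertainty. *ACM SIGMETRICS*, 2023.

[17] J. Hartline, D. Hoy and S. Taggart. Price of anarchy for auction revenue. *ACM EC*, 2014.

[18] M. Feldman, N. Gravin and B. Lucier. Combinatorial auctions via posted prices. *ACM-SIAM SODA*, 2015.

[19] D. Schmeidler. Equilibrium points of nonatomic games. *Journal of Statistical Physics*, 7(4), 1973.
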